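# The price of path monotonicity in a transportation problem with many sinks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deep-discount network design problem of Garg, Khandekar, Konjevod, Ravi, Salman and Sinha. Their integer program uses the fact that, with one sink, some optimum never moves to a smaller cable type along a route. We determine how far this fact extends to source-sink pairs with $\sigma$ distinct sinks. The graph is undirected, every edge offers the same cable types, and an edge may carry several types. Call a route *valley-free* if its cable types first rise and then fall. We show that the worst-case ratio between the best valley-free solution and the optimum is $\Theta(\sqrt{\log\sigma/\log\log\sigma})$. The lower bound uses two cable types and holds even for fractional valley-free solutions. The upper bound holds for any number of cable types.

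## 1 Introduction

### 1.1 Motivation

Consider a freight company that can sign contracts for trucks, trains and ships. A larger contract has a higher fixed price and a lower rate per unit of goods. It is convenient to run such a network as a hierarchy. A shipment moves to larger and larger carriers, crosses a backbone, and then moves to smaller and smaller ones. Telecom networks with access and core layers follow the same plan. How much does this convenience cost?

If all goods have one destination, it costs nothing. Garg *et al.* [14, Theorem 3.2] prove that the single-sink *deep-discount* problem has an optimum whose cable types never decrease on the way to the sink. They call this *path monotonicity*. It justifies constraint (iii) of their integer program, and their rounding algorithm builds a layered network of this shape.

Their paper ends by raising the generalization to different source-sink pairs. For a pair, the natural form of monotonicity is the one just described: the types increase from both ends towards the middle. We ask how much is lost by carrying the structure theorem, and the formulation built on it, over to this setting.

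### 1.2 Our results

We call such a route *valley-free*. Let $\Pi(\sigma)$ be the supremum, over instances with at most $\sigma$ distinct sinks, of the cost of the best valley-free solution divided by the optimum. We prove that

$$\Pi(\sigma)=\Theta\left(\sqrt{\frac{\log\sigma}{\log\log\sigma}}\right).$$

The lower bound needs only two cable types and unit demands, and it holds against fractional solutions. So a linear program that imposes monotonicity is no longer a relaxation, even up to a constant factor. The order of the lower bound is unchanged if each route may have a constant number of valleys.

Most of the work goes into showing that this example is the worst one. As in [14], we bound the building cost and the routing cost of each pair separately. For every $\tau\ge1$, any solution can be made valley-free while its building cost grows by a factor $O(\sigma^{1/\tau^2})$ and the routing cost of every pair grows by a factor $O(\tau)$. The constants do not depend on the number of cable types.

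The square in the exponent is best possible. If the building cost may grow by a factor $\beta$ with $\log\sigma\le\beta\le\sigma$, then for large $\sigma$ the best routing factor is $\Theta(\sqrt{\log\sigma/\log\beta})$.

### 1.3 Previous work

For one sink, structure theorems like that of [14] were also found by Andrews and Zhang [4] and by Guha, Meyerson and Munagala [16]. Talwar [20] reduced the $O(k)$ bound of [14] on the integrality gap to a constant.

For many pairs, tree embeddings give an $O(\log n)$-approximation on $n$ vertices [5, 11], and Andrews [3] proved superconstant hardness. Gholami and Hajiaghayi [15] recently rounded the natural LP with a loss logarithmic in the number of pairs, even for non-uniform costs. That LP has no monotonicity constraints.

The closest earlier work is the junction-tree theorem of Chekuri, Hajiaghayi, Kortsarz and Salavatipour [9] (see also [7]). It splits a solution into single-sink solutions, with a loss logarithmic in the number of pairs. Applying [14, Theorem 3.2] to each part gives valley-free routes with the same loss. We know of no better published bound for valley-free routes, and of no earlier lower bound. Hub routing has been compared with shortest-path routing in the different model of uncertain demands [12]. The term "valley-free" comes from Internet routing [13].

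We borrow several ideas. Graphs of high girth are the standard obstacle for spanners [2], and treating dense and sparse neighbourhoods differently is familiar from additive spanners [1]. We use the prize-collecting clustering of Bateni, Hajiaghayi and Marx [6]. Lemma 4.2 adapts the potential method for light spanners [8, 19]. Lemma 4.4 is a relative of light approximate shortest-path trees [18] and their multi-sink version [17]. The pruning of cables and the geometric sum in Lemma 5.2 follow [14, 16, 20].

### 1.4 Outline of the paper

Section 2 gives the definitions, and Section 3 proves the lower bound. Section 4 develops some light subgraphs. Section 5 uses them to remove the valleys from a solution, and Section 6 bounds the cost of doing so. Section 7 lists open questions.

## 2 Problem definition

### 2.1 The deep-discount problem with many sinks

Let $G=(V,E)$ be an undirected graph with positive edge lengths $\ell$ and shortest-path distances $d$. For a subgraph $F$, we write $\ell(F)$ for its total length and $d_F$ for distance within it. The *scale* of a number $x>0$ is the number $g=2^a$, $a\in\mathbb Z$, with $g/2<x\le g$.

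We are given pairs $(s_j,t_j)$ of distinct vertices with demands $\mathrm{dem}_j$. At most $\sigma\ge2$ different vertices occur as sinks $t_j$. There are $k$ cable types, with prices $0=p_0<\dots<p_{k-1}$ and rates $1=r_0>\dots>r_{k-1}\ge0$.

A solution installs each type $i$ on a set $E_i$ of edges, where $E_0=E$. These sets may overlap, as they may in the integer program of [14]. Each pair receives a *route*, which is an $s_j$–$t_j$ walk with every step labelled by a type installed on its edge.

The *building cost* is $B=\sum_i p_i\ell(E_i)$. A step of type $i$ along $e$ costs $r_i\ell_e$, and $c_j$ denotes the total cost of the steps of route $j$. The *routing cost* is $R=\sum_j\mathrm{dem}_jc_j$. The objective is to minimize $B+R$.

### 2.2 Valleys and fractional solutions

List the types along a route and merge equal neighbours. A *valley* is an interior entry smaller than both of its neighbours. A solution is *valley-free* if none of its routes has a valley.

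A *fractional solution* consists of numbers $z_e^i\ge0$ and a random route for each pair. The probability that this route uses $e$ with type $i$ must be at most $z_e^i$. The building cost is $\sum_{e,i}p_i\ell_ez_e^i$, and routing costs are taken in expectation. Restricting the routes to be valley-free gives the analogue of the linear program of [14].

## 3 A lower bound with two cable types

Fix integers $\tau\ge2$, $\beta\ge1$ and $\omega\ge0$, where $\omega$ is the number of valleys allowed. Put

$$w=2\omega+1,\qquad \Delta=4\beta\tau,\qquad \Lambda=4w\tau^2 .$$

By Erdős and Sachs [10], there is a $(\Delta+1)$-regular graph of girth at least $\Lambda$ on at most $4\sum_{i=1}^{\Lambda-2}\Delta^i$ vertices. Let $G$ be its bipartite double cover. Then $G$ is $(\Delta+1)$-regular, has girth at least $\Lambda$, and has $n\le\Delta^\Lambda$ vertices.

Choose a perfect matching of $G$. Its edges are *trunks*, of length $1$. The other $n\Delta/2$ edges are *links*, of length $1/\tau$. The two cable types have price and rate $(0,1)$ and $(p,1/\tau)$.

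A directed path is *canonical* if it alternates between trunks and links, begins and ends with a trunk, and has $w$ links. For each canonical path we create a pair of unit demand between its ends.

The *reference solution* installs type 1 on the trunks and routes along the canonical paths. Its building cost is $B=pn/2$, and each pair pays $(2w+1)/\tau\le3w/\tau$. We choose $p$ so that $B$ equals its routing cost $R$.

**Lemma 3.1** *Let $W$ be a route with at most $\omega$ valleys between the ends of a canonical path $P$. If $W$ uses $y$ of the links of $P$ with type 1, then $W$ costs at least $w/4-y/2$.*

**Proof.** Every step costs at least $1/\tau^2$, so we may assume that $W$ has fewer than $w\tau^2$ steps. Then $W\cup P$ has fewer than $\Lambda$ edges and is a tree. Hence $W$ crosses every edge of $P$, and the first crossings occur in order. Label each edge of $P$ with the type used at its first crossing.

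Suppose that $x$ trunks have label 0. Then at least $w-y-2x$ links have label 0 and lie between two trunks with label 1. Each of these links gives a different valley. So $2x\ge w-\omega-y\ge w/2-y$. The route costs at least $x$. ■

**Theorem 3.2** *The instance has two cable types, unit demands, and at most $(4\beta\tau)^{4(2\omega+1)\tau^2}$ sinks. Every fractional solution whose routes have at most $\omega$ valleys has building cost at least $\beta B$ or routing cost at least $\tau R/24$.*

**Proof.** Let $\bar z$ be the average of $z_e^1$ over all links. If $\bar z\ge1/4$, the building cost is at least $p\cdot\frac{n\Delta}{2}\cdot\frac1{4\tau}=\beta B$.

Otherwise choose a canonical path uniformly at random. By regularity, each of its $w$ links is uniformly distributed. By Lemma 3.1, the average pair pays at least $w/4-w\bar z/2\ge w/8$. In the reference solution it pays at most $3w/\tau$. ■

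With $\beta=\tau$, every such solution costs at least $\frac{\tau}{48}(B+R)$. Taking the largest $\tau$ that gives at most $\sigma$ sinks, we obtain the following.

**Corollary 3.3** *For every fixed $\omega$ and all large $\sigma$, there is an instance with two cable types and at most $\sigma$ sinks on which every fractional solution with at most $\omega$ valleys per route costs $\Omega(\sqrt{\log\sigma/\log\log\sigma})$ times the integer optimum.*

## 4 Light subgraphs

From now on, all hidden constants are absolute.

### 4.1 Merging components

We use the following result [6, Section 3 and Lemmas 7 and 8 of the arXiv version]. Given a graph with edge lengths and vertex potentials $\phi_v\ge0$, one can find a forest $Z$ with $\ell(Z)\le2\sum_v\phi_v$, and numbers $y_{S,v}\ge0$ for $v\in S\subseteq V$, such that:

- $\sum_{S\ni v}y_{S,v}=\phi_v$ for every vertex $v$;
- $\sum_{S:e\in\delta(S)}\sum_{v\in S}y_{S,v}\le\ell_e$ for every edge $e$;
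- $Z$ connects $u$ and $v$ whenever $y_{S,u}>0$ and $y_{S',v}>0$ for sets $S,S'$ that both contain $u$ and $v$.

**Lemma 4.1** *For every subgraph $H$ and every $\gamma\ge1$, there is a subgraph $\mathrm{cl}_\gamma(H)\supseteq H$ of length at most $3\gamma\ell(H)$ with the following property. For every path $P$, the components of $H$ that meet $P$ all lie in one component of $\mathrm{cl}_\gamma(H)$, apart from some components of total length at most $\ell(P\setminus H)/\gamma$.*

**Proof.** Contract each component $A$ of $H$ to a vertex of potential $\gamma\ell(A)$, and give all other vertices potential zero. Let $\mathrm{cl}_\gamma(H)=H\cup Z$.

The image $P'$ of $P$ is connected and has length at most $\ell(P\setminus H)$. Call $v\in P'$ exceptional if an edge of $P'$ leaves every set $S$ with $y_{S,v}>0$. By the first two properties, the exceptional vertices have total potential at most $\ell(P')$. Every other $v\in P'$ has $y_{S,v}>0$ for some $S$ containing all of $P'$. By the third property, $Z$ connects these vertices. ■

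### 4.2 The greedy procedure

Let $K$ be a subgraph. A *request* is a pair of distinct vertices in one component of $K$. Its scale is the scale of the distance between its ends.

The *greedy procedure with stretch $\tau$* starts with $S=K$ and scans a given set of requests in order of increasing distance. It *accepts* $(u,v)$ if $d_S(u,v)>\tau d(u,v)$, and then adds a shortest $u$–$v$ path to $S$. At the end, $d_S(u,v)\le\tau d(u,v)$ for every request.

Let $S_g$ be the graph $S$ just before the requests of scale $g$ are scanned. A set of ends of accepted requests of scale $g$ is *scattered* if its pairwise distances in $S_g$ exceed $g/8$. Let $\nu_g$ be the largest size of such a set. The next lemma saves us from paying $\ell(K)$ once for every scale.

**Lemma 4.2** *If $\tau\ge80$, then $\sum_g g\nu_g=O(\ell(K))$.*

**Proof.** Split the scales into ten classes, so that consecutive scales in a class have ratio $1024$. Fix a class and go through its scales in increasing order. We maintain an abstract weighted forest $T$, and an *anchor* $a(u)\in T$ for every end $u$ of a request. On reaching scale $g$, we require:

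1. The two ends of each request have their anchors in the same tree.
2. $d_{S_g}(u,v)\le d_T(a(u),a(v))+g/16$ for any two ends $u,v$ of requests.

Initially $T$ is a spanning forest of $K$ and $a(u)=u$. It suffices to restore these conditions for scale $1024g$ while shortening $T$ by $\Omega(g\nu_g)$.

*Cutting $T$ into pieces.* Subdivide edges and insert edges of length zero, so that every tree is rooted and binary and every edge has length at most $g$. Give each vertex a weight equal to the length of its parent edge, with weight zero for a root.

In each tree of weight at least $4g$, repeatedly cut off a minimal rooted subtree of weight at least $4g$. Attach the remainder to an adjacent part. This gives connected *pieces* with weights in $[4g,13g]$. Contracting the pieces yields a rooted forest $\mathcal T$.

Take a scattered set of size $\nu_g$. Call a piece *touched* if it contains the anchor of a member of this set. By condition 2, these anchors are more than $g/16$ apart. A piece has a tour of length at most $26g$, so it contains $O(1)$ of them. The number $\nu$ of touched pieces is therefore $\Omega(\nu_g)$.

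For each touched piece $A$, fix an accepted request of scale $g$ with one anchor in $A$. Let $A^+$ be the piece that contains the other anchor. The two anchors lie in the same tree and are more than $\tau g/2-g/16>39g$ apart. Hence $A$ and $A^+$ are at distance at least 3 in $\mathcal T$. The *chord* of $A$ is a new edge of length $2g$ between the two anchors.

*Shortening $T$.* Consider only the trees of $\mathcal T$ that contain touched pieces. Let $\lambda$ be the number of their childless pieces. If $\lambda\ge\nu/30$, delete these pieces. This saves at least $4g\lambda=\Omega(g\nu)$.

Suppose instead that $\lambda<\nu/30$. Call a piece *plain* if it has a parent and exactly one child. At most $3\lambda$ pieces are not plain, and the plain pieces form at most $3\lambda$ maximal chains. So at most $15\lambda$ pieces are within distance 2 of a piece that is not plain. At least $\nu/2$ touched pieces $A$ are not among them. For some residue $\rho$ modulo 3, at least $\nu/6$ of these have neither $A$ nor $A^+$ at depth congruent to $\rho$. Call these pieces *good*.

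Call a plain piece *removable* if its depth is congruent to $\rho$. No two removable pieces are adjacent. Deleting all of them would leave components that we call *blocks*. The removable pieces act as the edges of a forest on the blocks.

The block of a good piece $A$ consists of exactly two pieces. So $A^+$ lies in a different block of the same tree. The chords of good pieces thus form a loopless multigraph that meets at least $\nu/12$ blocks. It contains an acyclic set of $q\ge\nu/24$ chords.

Extend this set by removable pieces to a forest on the blocks with the same components as before. Exactly $q$ removable pieces are not needed. Delete them and add the $q$ chords. The result is a forest, and we have saved at least $q(4g-2g)=\Omega(g\nu)$.

*Restoring the conditions.* In both cases, the parent of a deleted piece survives. Move each anchor in a deleted piece to the parent piece, at distance at most $26g$. Condition 1 still holds.

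Let $T^+$ be the old forest together with the added chords. A path in $T^+$ between old anchors alternates between chords and paths of $T$ joining old anchors. Apply condition 2 to each of the latter. Each chord has length $2g$ and stands for a path of length at most $g$ in $S_{1024g}$. Hence

$$d_{S_{1024g}}(u,v)\le d_{T^+}(a(u),a(v))+g/16$$

for the old anchors. The new forest is a subgraph of $T^+$, and moving the anchors adds at most $52g$. Since $52g+g/16\le1024g/16$, condition 2 holds again. ■

**Lemma 4.3** *Let $\tau\ge80$ and $N\ge1$. Suppose that, for every vertex $z$ and scale $g$, at most $N$ requests of scale $g$ have an end within distance $\tau g$ of $z$. Then the greedy procedure returns a graph of length $O(N^{16/\tau}\ell(K))$.*

**Proof.** Fix $g$ and a maximal scattered set $X$. Assign each end of an accepted request of scale $g$ to a vertex of $X$ within distance $g/8$ in $S_g$. These requests now form a multigraph on $X$.

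Suppose this multigraph has a cycle with $q\ge1$ edges. When the last of them was accepted, its ends were already joined by a path of length at most $(q-1)g+qg/4<2qg$. Hence $2qg>\tau g/2$, and the girth exceeds $\tau/4$.

Suppose there are $D|X|$ edges, with $D>2$. Then some subgraph has minimum degree at least $D$. From a vertex $z$ of it, there are at least $(D-1)^{\lfloor\tau/8\rfloor}$ non-backtracking walks with $\lfloor\tau/8\rfloor$ steps. By the girth bound, their last edges are distinct. Each of these requests has an end within distance $\tau g$ of $z$. So $D\le1+N^{16/\tau}$.

At most $2N^{16/\tau}\nu_g$ requests of scale $g$ are therefore accepted. Lemma 4.2 completes the proof. ■

### 4.3 Priority networks

Put $\alpha=960$.

**Lemma 4.4** *For every subgraph $K$ and every function $\pi:V(K)\to\mathbb R$, there is a subgraph $S$ of length $O(\ell(K))$ with the following property. If $u$ and $v$ lie in one component of $K$, then some $v'$ in that component has $\pi(v')\ge\pi(v)$ and $d_S(u,v')\le\alpha d(u,v)$.*

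We call $S$ the *priority network* of $(K,\pi)$.

**Proof.** Treat each component separately, and break ties in $\pi$ consistently. For scales $g$ below the smallest distance, let $N_g$ contain all vertices of the component. Let $N_{2g}$ be a maximal subset of $N_g$ with pairwise distances greater than $2g$. Let $\mathrm{top}(x,g)$ be the vertex of the component with largest $\pi$ within distance $g$ of $x$.

For every $g$, vertices issue two kinds of requests:

- Each $x\in N_g\setminus N_{2g}$ requests a vertex of $N_{2g}$ within distance $2g$. This request has scale $2g$.
- Each $x\in N_g$ requests $\mathrm{top}(x,4g)$, unless this is $x$ itself. If this request has scale $g'$, then $g'\le4g$ and its target is $\mathrm{top}(x,g')$.

So every request of scale $g'$ is issued by a vertex of $N_{g'/4}$, and each vertex issues at most two distinct requests of that scale. Run the greedy procedure with stretch 80. The issuers of accepted requests of scale $g'$ form a scattered set, so at most $2\nu_{g'}$ such requests are accepted. Lemma 4.2 gives the bound on the length.

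Now let $u\ne v$, and let $g$ be the scale of $d(u,v)$. Requests of the first kind lead from $u$ to some $x\in N_g$, over a total distance of at most $2g$. Since $d(x,v)\le3g$, the vertex $v'=\mathrm{top}(x,4g)$ has $\pi(v')\ge\pi(v)$. Finally, $d_S(u,v')\le80\cdot6g\le\alpha d(u,v)$. ■

## 5 The conversion algorithm

We fix the constants

$$\kappa=8\alpha,\qquad\Gamma=16\kappa,\qquad\gamma=20\Gamma,\qquad b=18\gamma .$$

The input is a solution and an integer $\tau\ge\kappa$. Put $\mu=\tau\sigma^{1/\tau}$ and $M=\mu^4$. Note that $\mu\ge\max\{\tau,\ln\sigma\}$.

### 5.1 Pruning the cable types

Without raising any cost, we may assume that the input routes are simple paths and that each edge uses only its highest installed type.

We prune the types in two passes. In the first pass, keep the highest type, and after keeping $i>0$, keep the highest type with price at most $p_i/b$. Replace each discarded type by the next kept type above it. In the second pass, keep type 0, and after keeping $i$, keep the lowest higher surviving type with rate at most $r_i/b$, if there is one. Replace each discarded type by the next kept type below it.

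The first pass raises only prices and the second only rates, each by a factor of at most $b$. After renumbering, we may therefore assume

$$p_{i+1}\ge bp_i,\qquad r_{i+1}\le r_i/b .$$

We use $B$ and $c_j$ for the costs of the pruned solution.

### 5.2 Removing the valleys: Overview

Each pair climbs from both of its ends to one cable type, and crosses between the two sides using that type only. It has two candidate types.

The higher type is so cheap per unit that the pair can afford a detour by a factor $\tau$. If much cable of this type lies near the sink, that cable pays for a spanner with stretch $O(\tau)$.

Otherwise the pair uses a lower type, which already covers all but an $O(1/\tau)$ fraction of its path. It can then afford to stretch the uncovered parts by a factor $\tau$. Since little high cable is nearby, only $\mu^{O(1)}$ essentially different paths need repair in any one place. Lemma 4.3 repairs them at a building factor $\mu^{O(1/\tau)}$. This is the source of the exponent $1/\tau^2$.

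### 5.3 Removing the valleys: Details

#### 5.3.1 The backbones.

For $i\ge1$, let $H_i$ consist of the edges whose type is at least $i$. Put $K_k=\emptyset$, and for $i=k-1,\dots,1$ define

$$J_i=\mathrm{cl}_1(H_i\cup K_{i+1}),\qquad K_i=\mathrm{cl}_\gamma(J_i).$$

We install type $i$ on $K_i$. We have $\ell(K_i)\le9\gamma(\ell(H_i)+\ell(K_{i+1}))$ and $9\gamma p_i\le p_{i+1}/2$. Hence

$$\sum_{i\ge1}p_i\ell(K_i)\le18\gamma\sum_{i\ge1}p_i\ell(H_i)\le36\gamma B.\tag{1}$$

Now consider one pair, with input path $P$ of cost $c$. Let $L$ be the scale of $\ell(P)$; we call it the scale of the pair. Put $q_i=\ell(P\setminus H_i)$. The rates decrease geometrically, so

$$r_{i-1}q_i\le c,\qquad\sum_{i\ge1}r_{i-1}q_i\le2c.\tag{2}$$

The two candidate types are

$$h=\min\{i:r_iL\le\kappa c\},\qquad m=\min\{i:r_iL\le\tau c\}.$$

They exist because $r_{k-1}L\le2c$. Clearly $m\le h$. If $m<h$, then $2^{h-1-m}\le r_m/r_{h-1}<\tau$. So $h\le m+\tau$ in all cases.

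If $m=0$, we route the pair along $P$ with type 0, at cost at most $L\le\tau c$. Such pairs take no further part in the construction. For every other pair,

$$c/r_{i-1}<L/\kappa\quad(1\le i\le h),\qquad c/r_{m-1}<L/\tau.\tag{3}$$

Let $1\le i\le h$. By (2) and (3), $q_i<L/\kappa$. In particular, $P$ has length at least $L/4$ in $H_h$. By Lemma 4.1, some component $A_i$ of $J_i$ contains all of $P$ except for edges of total length at most $2q_i$. So $\ell(A_i)\ge L/4$. Let $C_i$ be the component of $K_i$ that contains $A_i$.

**Lemma 5.1** *We have $C_1\supseteq\dots\supseteq C_h$. Moreover, for $1\le i\le h$, the component $C_i$ contains every vertex that is within distance $3\Gamma L$ of $P$ and lies in a component of $J_i$ of length at least $L/4$.*

**Proof.** Since $2q_i+2q_{i+1}<\ell(P)$, the components $A_i$ and $A_{i+1}$ share an edge. As $C_{i+1}$ is a connected subgraph of $J_i$, it lies in $A_i$, and hence in $C_i$.

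A vertex as in the second claim is joined to $A_i$ by a path of length at most $(3\Gamma+1)L<\gamma L/4$. Apply Lemma 4.1 to $J_i$ and this path. Both end components are too long to be exceptional. ■

#### 5.3.2 Climbing.

For $1\le i<k-1$, let $\pi_i(v)$ be the length of the component of $J_{i+1}$ containing $v$, or zero if there is none. We install type $i$ on the priority network of $(K_i,\pi_i)$.

**Lemma 5.2** *From either end $u_0$ of $P$, there is a walk through vertices $u_1\in C_1,\dots,u_h\in C_h$ that uses type $i$ between $u_i$ and $u_{i+1}$. It costs at most $\kappa c$. Its length $D_i$ up to $u_i$ satisfies $D_i\le\kappa c/r_{i-1}<L$.*

**Proof.** Let $x_i$ be the first vertex of $P$ in $A_i$, counted from $u_0$. It is reached along $P$ within length $2q_i$. Take $u_1=x_1$, so that $D_1\le2q_1$.

Suppose that $u_i\in C_i$ has been reached, with $i<h$. The vertex $x_{i+1}$ lies in $C_i$ and has $\pi_i(x_{i+1})\ge L/4$. So the priority network leads from $u_i$ to a vertex $u_{i+1}$ with $\pi_i(u_{i+1})\ge L/4$, within length $\alpha(D_i+2q_{i+1})$. Since $b\ge2(\alpha+1)$,

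$$r_iD_{i+1}\le\tfrac12r_{i-1}D_i+2\alpha r_iq_{i+1}.$$

Summing the inequalities obtained so far and using (2) gives

$$\sum_{a=1}^{i+1}r_{a-1}D_a\le8\alpha c=\kappa c.$$

This bounds the cost of the walk. With (3), it also gives $D_{i+1}\le\kappa c/r_i<L$. By Lemma 5.1, $u_{i+1}\in C_{i+1}$, and the induction continues. ■

#### 5.3.3 Choosing hubs.

Call a pair *crowded* if at least one of the following holds:

- $L\le\ell(H_h)/\sigma^3$;
- the edges of $H_h$ with both ends within distance $\Gamma L$ of its sink have total length at least $ML$.

Otherwise call it *isolated*. The *level* of a crowded pair is $h$, and the level of an isolated pair is $m$. A pair of level $i$ climbs from its two ends only as far as $u_i$. We write $u$ and $u'$ for the two vertices of $C_i$ reached.

Put $\rho=2\Gamma$ for crowded pairs and $\rho=2$ for isolated pairs. For each of these two kinds, each level $i$ and each scale $L$, select a maximal set of such pairs whose sinks are pairwise more than $\rho L$ apart. For each selected pair, mark a vertex of $P\cap A_i$ as a *hub* of that kind, level and scale.

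For each kind and level $i$, give a vertex priority equal to the largest scale for which it is such a hub, or zero if there is none. Install type $i$ on the resulting priority network of $K_i$.

**Lemma 5.3** *Consider a pair of level $i$ and scale $L$. Each of $u$ and $u'$ is joined by a path of type $i$ and length at most $\alpha(\rho+3)L$ to a hub of the same kind and level, and of scale at least $L$.*

**Proof.** By maximality, some such hub $y$ of scale $L$ is within distance $(\rho+1)L$ of the sink. It lies in a component of $J_i$ of length at least $L/4$. By Lemma 5.1, $y\in C_i$. The vertices $u$ and $u'$ are within distance $2L$ of the sink. Now apply Lemma 4.4. ■

We call the vertices given by this lemma the two hubs of the pair. It remains to join them using type $i$.

#### 5.3.4 Joining the hubs of crowded pairs.

Fix a level $i$ and a scale $L$ for which there are crowded pairs. Form an unweighted graph on the crowded hubs of level $i$ and scale at least $L$. It has an edge between the two hubs of each crowded pair of level $i$ and scale $L$, if they are distinct. The ends of an edge are at distance $O(L)$ in $G$.

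Every unweighted graph on $n$ vertices has a subgraph with $O(n^{1+1/\tau})$ edges that stretches distances by at most $2\tau-1$ [2]. Take such a subgraph, and install type $i$ on a shortest path of $G$ for each of its edges.

#### 5.3.5 Joining the hubs of isolated pairs.

Group the isolated pairs by their level, their scale and their two hubs. Choose one *representative* from each group.

For a representative of level $m$, list $u$, then the vertices of $P$ in $C_m$ in order, and then $u'$. An *itinerary* is a subsequence that keeps the first and last terms. A step of an itinerary is *free* if it joins consecutive vertices of $P$ along an edge of $C_m$. Any other step, and in particular the first and the last, is a *jump*. The length of a jump is the distance between its ends.

Choose an itinerary with the least total jump length. Compare it with the full list. By Lemma 5.2, (2) and (3), its jumps have total length at most

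$$2\kappa c/r_{m-1}+2q_m<3\kappa L/\tau.\tag{4}$$

For each level $m$, regard the jumps of positive length of all representatives of that level as requests on $K_m$. Run the greedy procedure with stretch $\tau$, and install type $m$ on the result. This completes the network.

## 6 Analysis

### 6.1 Building cost

The backbone and the three priority networks of type $i$ have total length $O(\ell(K_i))$. We bound the two remaining parts.

**Lemma 6.1** *The paths of type $i$ installed in Section 5.3.4 have total length $O(\ell(H_i))$.*

**Proof.** Every crowded pair of level $i$ has scale $L\le4\ell(H_i)$. Let $n_L$ be the number of crowded hubs of level $i$ and scale at least $L$. Scale $L$ contributes length $O(Ln_L^{1+1/\tau})$.

First let $L>\ell(H_i)/\sigma^3$. For each scale $L'\ge L$, the balls of radius $\Gamma L'$ around the selected sinks are disjoint, and each contains length at least $ML'$ of $H_i$. Hence $n_L\le2\ell(H_i)/(ML)\le2\sigma^3$. So this scale contributes $O(\ell(H_i)\sigma^{3/\tau}/M)$. There are $O(\log\sigma)$ such scales, and $M\ge\sigma^{3/\tau}\ln\sigma$. Together they contribute $O(\ell(H_i))$.

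Now let $L=2^{-a}\ell(H_i)$ with $a\ge3\log_2\sigma$. Each scale has at most $\sigma$ hubs, so $n_L\le\sigma(a+3)$. This scale contributes $O(\ell(H_i)\sigma^2(a+3)^22^{-a})$. These terms also sum to $O(\ell(H_i))$. ■

**Lemma 6.2** *The graph of type $m$ installed in Section 5.3.5 has length $O(\sigma^{240/\tau^2}\ell(K_m))$.*

**Proof.** Fix a vertex $z$ and a scale $g$. Call a jump *relevant* if it has scale $g$ and has an end within distance $\tau g$ of $z$. We show that there are $O(\mu^{15})$ relevant jumps at level $m$. The claim then follows from Lemma 4.3, because $\mu^{240/\tau}=O(\sigma^{240/\tau^2})$.

An isolated pair of level $m$ satisfies

$$m\le h\le m+\tau,\qquad \ell(H_h)/\sigma^3<L\le4\ell(H_h).$$

So $(h,L)$ takes only $O(\tau\log\sigma)=O(\mu^2)$ values.

*Jumps of one representative.* Consider the first and last terms of its itinerary that are within distance $\tau g$ of $z$. By minimality, the jumps between them have total length at most $2\tau g$. So the representative has at most $4\tau+2$ relevant jumps.

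*Location of its hubs.* Suppose that a representative of scale $L$ has a relevant jump. By (4), $\tau g<6\kappa L$. Its itinerary lies within distance $2L$ of its sink. By Lemma 5.3, its hubs lie within distance $(5\alpha+2)L$ of its sink. So both hubs are within distance $(6\kappa+5\alpha+4)L\le7\kappa L$ of $z$.

*Number of possible hubs.* Each such hub was marked for a selected isolated pair of level $m$, with parameters $(h',L')$ where $L'\ge L$. The path of that pair lies within distance $(7\kappa+1)L'$ of $z$.

Fix $(h',L')$ and consider all these paths. They are vertex-disjoint, because their sinks are more than $2L'$ apart. Each has length at least $L'/4$ in $H_{h'}$. All of them lie within distance $2(7\kappa+1)L'\le\Gamma L'$ of the sink of any one of them. That pair is isolated, so there are fewer than $4M$ such paths.

Thus, for each $L$, there are $O(\mu^2M)=O(\mu^6)$ possible hubs, and hence $O(\mu^{12})$ representatives with a relevant jump. There are $O(\mu^2)$ values of $L$, and each representative has $O(\mu)$ relevant jumps. The product is $O(\mu^{15})$. ■

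By (1), the total building cost is $O(\sigma^{240/\tau^2}B)$.

### 6.2 Routing cost

**Lemma 6.3** *Every pair has a valley-free route of cost $O(\tau c)$ in the new network.*

**Proof.** We have already routed the pairs with $m=0$. Any other pair, of level $i$, climbs from one end to $u$. It then travels to $u'$ using type $i$ only, and follows the second climb backwards. This route is valley-free. By Lemma 5.2, the two climbs cost at most $2\kappa c$.

A crowded pair goes from $u$ to its first hub, along at most $2\tau-1$ spanner edges to its second hub, and then to $u'$. This has length $O(\tau L)$ and cost $O(\tau r_hL)=O(\tau c)$.

An isolated pair goes from $u$ to its first hub, and from there to the first term of its representative's itinerary. It follows that itinerary, goes to the second hub, and then goes to $u'$. The four connections to hubs have total length at most $20\alpha L$. The free steps lie in $K_m$ and have total length at most $L$. Each jump is replaced by a path at most $\tau$ times as long, so by (4) the jumps contribute at most $3\kappa L$. The cost is $O(r_mL)=O(\tau c)$. ■

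For any real $\tau\ge1$, we may run the algorithm with $\lceil\kappa\tau\rceil$ in place of $\tau$. Since $\kappa^2\ge240$, this proves the following.

**Theorem 6.4** *Let $\tau\ge1$. Suppose that an instance with at most $\sigma$ sinks, and any number of cable types, has a solution with building cost $B$ and route costs $c_j$. Then it has a valley-free solution with building cost $O(\sigma^{1/\tau^2}B)$ in which every route $j$ costs $O(\tau c_j)$.*

Together with Section 3, this gives our main result.

**Theorem 6.5** *We have $\Pi(\sigma)=\Theta(\sqrt{\log\sigma/\log\log\sigma})$. Moreover, let $\sigma$ be large and $\log\sigma\le\beta\le\sigma$. If solutions are to be made valley-free while the building cost grows by a factor of at most $\beta$, then the best factor that can be guaranteed for the routing cost is $\Theta(\sqrt{\log\sigma/\log\beta})$.*

**Proof.** Corollary 3.3 gives the lower bound on $\Pi$. For the upper bound, take $\tau^2=4\log\sigma/\log\log\sigma$ in Theorem 6.4. Then $\sigma^{1/\tau^2}=(\log\sigma)^{1/4}=O(\tau)$.

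For the second claim, choose $\tau$ in Theorem 6.4 so that $\sigma^{1/\tau^2}=\sqrt\beta$. For large $\sigma$, the building factor is then at most $\beta$.

Conversely, apply Theorem 3.2 with $\omega=0$, with $\lfloor\beta\rfloor+1$ in place of $\beta$, and with $\tau=\lfloor\epsilon\sqrt{\log\sigma/\log\beta}\rfloor$. Since $\tau\le\beta$, the instance has at most $\sigma$ sinks for a small absolute $\epsilon>0$. If this $\tau$ is less than 2, the claimed lower bound is a constant and is trivial. ■

## 7 Conclusion

Path monotonicity is free with one sink, and with $\sigma$ sinks its worst-case price is of order $\sqrt{\log\sigma/\log\log\sigma}$. Two cable types already attain this order, and further types do not increase it. The upper bound transforms a given solution. It does not by itself give a new approximation ratio for the problem with many pairs.

### 7.1 Open questions

By Theorem 3.2, a constant ratio requires $\Omega(\log\sigma)$ valleys on some routes. We do not know whether $O(\log\sigma)$ valleys suffice. Also, if the building cost may grow only by a large constant factor, our results place the best routing factor between $\Omega(\sqrt{\log\sigma/\log\log\sigma})$ and $O(\sqrt{\log\sigma})$. Its exact order in that range is open.
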